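# One-Way Communication and Approximate Fourier Dimension under the Uniform Distribution: A Proof by Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kannan, Mossel, Sanyal and Yaroslavtsev proved that, for a Boolean function $f$, a one-way protocol computing $f(x+y)$ on uniformly random inputs with error $(1-\epsilon)/6$ must send at least $\dim_\epsilon(f)/6$ bits. Here $\dim_\epsilon(f)$ is the approximate Fourier dimension of $f$. It follows that linear sketches over $\mathbb F_2$ are optimal for uniform inputs, up to constant factors in size and error.

We give a short, self-contained proof that estimates one collision probability in two ways. It uses Parseval's identity, a union bound and Jensen's inequality, and needs neither entropy nor Chang's lemma. At the same error it improves the lower bound to $\log_2(4/3)\cdot\dim_\epsilon(f)$, where $\log_2(4/3)>0.41$.

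## 1 Introduction

A linear sketch over $\mathbb F_2$ stores a few parities of a vector $x\in\mathbb F_2^n$. Such sketches are easy to update and merge, which makes them useful in streaming and distributed computation. They also give communication protocols. If Alice holds $x$ and Bob holds $y$, then Alice can send her sketch and Bob can add his own to obtain the sketch of $x+y$. A sketch that computes $f$ therefore yields a one-way protocol for the XOR-function $f^+(x,y)=f(x+y)$.

Kannan, Mossel, Sanyal and Yaroslavtsev [KMSY18, Yar] conjectured that randomized one-way protocols cannot do much better than this. Their main theorem proves the analogue for the uniform distribution $U$. Let $\mathcal D^{\to,U}_\delta(f^+)$ be the one-way complexity of $f^+$ with error $\delta$ under $U$. Let $\dim_\epsilon(f)$ be the least dimension of a subspace on which $f$ has Fourier weight at least $\epsilon$.

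**Theorem 1.1** ([KMSY18]). *For every $f:\mathbb F_2^n\to\{+1,-1\}$ and $\epsilon\in[0,1]$,*
$$\mathcal D^{\to,U}_{(1-\epsilon)/6}(f^+)\ \ge\ \tfrac16\dim_\epsilon(f).$$

We give an elementary proof of the following stronger bound. Theorem 1.1 follows by taking $t=1/6$.

**Theorem 1.2.** *For every $f:\mathbb F_2^n\to\{+1,-1\}$, $\epsilon\in[0,1]$ and $0\le t<1/4$,*
$$\mathcal D^{\to,U}_{t(1-\epsilon)}(f^+)\ \ge\ \log_2(2-4t)\cdot\dim_\epsilon(f).$$

### Previous work and our results

**The information-theoretic proof.** The proof of Theorem 1.1 in [KMSY18] originates in a note of Sanyal [San16], and is the simplest earlier proof we know. It bounds Bob's error by a conditional variance and expands that variance in the Fourier basis. An averaging argument then places most of the Fourier weight on parities that are biased given Alice's message. Finally, subadditivity of entropy and an estimate for the binary entropy function bound the dimension of the span of these parities.

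The last step is a form of Chang's lemma [Cha02, IMR14], which also drives the multiparty result of Hosseini, Lovett and Yaroslavtsev [HLY19]. Other proofs of that lemma, such as [HL20, CF26], would replace only this step.

**Our proof.** We never study the bias of a parity given the message, so none of these steps is needed. Let $d=\dim_\epsilon(f)$, and consider a $c$-bit protocol with error $(1-\epsilon)/6$. Draw two inputs on which Alice sends the same message, and draw $d$ linearly independent parities from the Fourier spectrum of $f$. The two inputs agree on all these parities with probability at most $2^{c-d}$, by counting. They agree with probability at least $(2/3)^d$, because the protocol is accurate. Hence $2^c\ge(4/3)^d$.

**Origins of the ideas.** The closest earlier argument is due to Kannan, Mossel and Yaroslavtsev [KMY16, Theorem 3.4]. They also ask whether a subspace distinguishes two inputs with the same message, and they use the standard identity in Fact 2.1 below. Their subspace is fixed, which gives a bound at an error determined by the gap between consecutive dimensions (Theorem 4.2 below). Our contribution is to choose the subspace at random.

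The sampling procedure and its analysis are modeled on Karger's contraction argument [Kar93]. Linear-algebraic relatives of that argument appear in list decoding [KRSW18] and code sparsification [KPS24]. The procedure can also be seen as bit-sampling locality-sensitive hashing [IM98] that skips redundant bits. We are not aware of an earlier use of it for Theorem 1.1.

**Organization.** Section 2 fixes notation. Section 3 proves Theorem 1.2, together with the sketching bounds that accompany Theorem 1.1 in [KMSY18]. Section 4 compares protocols with sketches and recovers the gap bound of [KMY16]. Appendix A shows that the threshold $1/4$ cannot be raised.

## 2 Preliminaries

Throughout, $f:\mathbb F_2^n\to\{+1,-1\}$. For a subspace $A\le\mathbb F_2^n$, let $A^\perp=\{z: S\cdot z=0\text{ for all }S\in A\}$. This subspace has $2^{n-\dim A}$ elements.

### 2.1 Communication complexity

A *$c$-bit one-way protocol* consists of a message function $M:\mathbb F_2^n\to\{0,1\}^c$ and a rule by which Bob computes an output from $M(x)$ and $y$. Its *error* is the probability that the output differs from $f(x+y)$, for independent uniform $x$ and $y$. The least $c$ allowing error at most $\delta$ is $\mathcal D^{\to,U}_\delta(f^+)$. Random coins do not help here, since they can be fixed to their best value.

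Similarly, $\mathcal D^{lin,U}_\delta(f)$ is the least $k$ for which some function of $k$ parities $S_1\cdot x,\dots,S_k\cdot x$ differs from $f(x)$ on at most a $\delta$ fraction of inputs. The protocol described in the introduction shows that $\mathcal D^{\to,U}_\delta(f^+)\le\mathcal D^{lin,U}_\delta(f)$.

### 2.2 Fourier analysis

Let $\chi_S(x)=(-1)^{S\cdot x}$ and $\hat f(S)=\mathbb E_x[f(x)\chi_S(x)]$, so that $f=\sum_S\hat f(S)\chi_S$. By Parseval's identity,
$$\mu(S)=\hat f(S)^2$$
is a probability distribution on $\mathbb F_2^n$. We measure the effect of a shift $z$ on $f$ by
$$\rho(z)=\Pr_y[f(y)\ne f(y+z)].$$

**Fact 2.1.** *For every $z$, we have $\rho(z)=\Pr_{S\sim\mu}[S\cdot z=1]$.*

*Proof.* Parseval's identity gives $\mathbb E_y[f(y)f(y+z)]=\sum_S\hat f(S)^2\chi_S(z)$. The left side is $1-2\rho(z)$, and the right side is $1-2\Pr_{S\sim\mu}[S\cdot z=1]$. ∎

## 3 $\mathbb F_2$-sketching over the uniform distribution

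**Definition 3.1** (Approximate Fourier dimension [KMY16]). For $0\le k\le n$, let $\epsilon_k$ be the maximum of $\mu(A)$ over subspaces $A$ of dimension $k$. Thus $\epsilon_0\le\dots\le\epsilon_n=1$. For $\epsilon\in[0,1]$, set $\dim_\epsilon(f)=\min\{k:\epsilon_k\ge\epsilon\}$.

Parts 1 and 2 of the next theorem are the sketching bounds of [KMY16, KMSY18], included for completeness. Part 3 is Theorem 1.2, and its proof does not use the other two.

**Theorem 3.2.** *Let $f:\mathbb F_2^n\to\{+1,-1\}$, $\epsilon\in[0,1]$ and $d=\dim_\epsilon(f)$. Then:*

1. $\mathcal D^{\to,U}_{(1-\epsilon)/2}(f^+)\le\mathcal D^{lin,U}_{(1-\epsilon)/2}(f)\le d$.
2. $\mathcal D^{lin,U}_{\gamma}(f)\ge d$ *for* $0\le\gamma\le(1-\sqrt\epsilon)/2$.
3. $\mathcal D^{\to,U}_{t(1-\epsilon)}(f^+)\ge d\log_2(2-4t)$ *for* $0\le t<1/4$.

*Proof.* **Parts 1 and 2.** Parities spanning a subspace $A$ reveal exactly the coset $x+A^\perp$. Let $h(x)$ be the average of $f$ on this coset. The best output is the majority value on the coset, which has error $e(A)=(1-\mathbb E|h|)/2$.

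Averaging over cosets preserves $\chi_S$ for $S\in A$ and sends every other character to zero. Hence $\mathbb E[h^2]=\mu(A)$. Since $|h|\le1$, we have $\mathbb E[h^2]\le\mathbb E|h|\le\sqrt{\mathbb E[h^2]}$, so
$$\frac{1-\sqrt{\mu(A)}}2\ \le\ e(A)\ \le\ \frac{1-\mu(A)}2 .$$
Some subspace of dimension $d$ has $\mu(A)\ge\epsilon$, which gives Part 1. Every subspace of smaller dimension has $\mu(A)<\epsilon$, which gives Part 2.

**Part 3.** We begin with two observations about inputs that share a message.

**Lemma 3.3.** *Fix a $c$-bit protocol with error $\delta$. Choose $x$ uniformly, choose $x'$ uniformly among the inputs with $M(x')=M(x)$, and let $z=x+x'$. Then:*

*(a) $\mathbb E[\rho(z)]\le2\delta$.*

*(b) $\Pr[z\in A^\perp]\le2^{c-\dim A}$ for every subspace $A$.*

*Proof.* (a) Let $y$ be uniform and independent of $(x,x')$. Then $\mathbb E[\rho(z)]=\Pr[f(x+y)\ne f(x'+y)]$. Bob gives the same output on $(x,y)$ and $(x',y)$, so when these two values differ he errs on one of the pairs. Each pair is uniformly distributed, and the union bound gives $2\delta$.

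(b) The messages partition $\mathbb F_2^n$ into at most $2^c$ nonempty classes $R$. Given $x\in R$, at most $|A^\perp|$ of the $|R|$ choices for $x'$ lie in $x+A^\perp$. Therefore
$$\Pr[z\in A^\perp]\ \le\ \sum_R\frac{|R|}{2^n}\cdot\frac{|A^\perp|}{|R|}\ \le\ 2^{c-\dim A}.\qquad∎$$

Part 3 is trivial for $d=0$, so assume $d\ge1$. Put $\eta=1-\epsilon_{d-1}$, and note that $\eta>1-\epsilon\ge0$. Fix a $c$-bit protocol with error $\delta\le t(1-\epsilon)\le t\eta$, and draw $z$ as in the lemma.

Independently of $z$, draw $S_1,\dots,S_d$ in order, where
$$S_i\sim\mu\quad\text{conditioned on}\quad S_i\notin\operatorname{span}(S_1,\dots,S_{i-1}).$$
This span has dimension less than $d$, so the conditioning event has probability at least $\eta$. The process is therefore well defined, and $A=\operatorname{span}(S_1,\dots,S_d)$ always has dimension $d$.

Fix $z$. Whatever the earlier draws were, Fact 2.1 shows that $S_i\cdot z=1$ with probability at most $\rho(z)/\eta$. Multiplying over the $d$ steps gives
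$$\Pr_A[z\in A^\perp]\ \ge\ \varphi\big(\rho(z)/\eta\big),\qquad\text{where }\varphi(u)=\max(1-u,0)^d .$$
The function $\varphi$ is convex and nonincreasing. Applying in turn Lemma 3.3(b), the last display, Jensen's inequality and Lemma 3.3(a), we get
$$2^{c-d}\ \ge\ \Pr_{z,A}[z\in A^\perp]\ \ge\ \mathbb E\,\varphi\big(\rho(z)/\eta\big)\ \ge\ \varphi\big(\mathbb E[\rho(z)]/\eta\big)\ \ge\ (1-2t)^d .$$
Thus $2^c\ge(2-4t)^d$, as required. ∎

**Remark 3.4.** The slides [Yar] state Theorem 1.1 with a shifted index, so that the bound reads $(\dim_\epsilon(f)+1)/6$. Part 3 gives this form too whenever $d=\dim_\epsilon(f)\ge1$, because $d\log_2(4/3)>d/3\ge(d+1)/6$. For $d=0$ the shifted form is false, as a constant function shows.

## 4 Applications

### 4.1 From protocols to sketches

Sanyal [San16] showed that, under the uniform distribution, a protocol can be replaced by a sketch of proportional size if the error may grow by a constant factor greater than $2$. Theorem 3.2 recovers this with an explicit constant.

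**Corollary 4.1.** *For every $f:\mathbb F_2^n\to\{+1,-1\}$, $\lambda>2$ and $0\le\delta\le1/(2\lambda)$,*
$$\mathcal D^{\to,U}_{\delta}(f^+)\ \ge\ \log_2(2-2/\lambda)\cdot\mathcal D^{lin,U}_{\lambda\delta}(f).$$
*In particular, $\mathcal D^{\to,U}_{1/9}(f^+)\ge\log_2(4/3)\cdot\mathcal D^{lin,U}_{1/3}(f)$.*

*Proof.* Combine Parts 1 and 3 with $\epsilon=1-2\lambda\delta$ and $t=1/(2\lambda)$. ∎

The constant tends to $1$ as $\lambda$ grows. At $\epsilon=1$ and $t=0$, Parts 1 and 3 give the theorem of Montanaro and Osborne [MO09] that the exact deterministic one-way complexity of $f^+$ equals the Fourier dimension $\dim_1(f)$.

### 4.2 The approximate Fourier dimension gap

Applying Lemma 3.3 to a fixed subspace gives the earlier bound of [KMY16], which loses nothing in the dimension. The proof below is a condensed form of theirs.

**Theorem 4.2** ([KMY16, Theorem 3.4, Part 3]). *If $1\le d\le n$ and $\Delta=\epsilon_d-\epsilon_{d-1}>0$, then $\mathcal D^{\to,U}_{\Delta/4}(f^+)\ge d$.*

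*Proof.* Take a protocol with $c\le d-1$ bits and error $\delta$, and a $d$-dimensional subspace $A$ with $\mu(A)=\epsilon_d$. Draw $z$ as in Lemma 3.3. By part (b) of the lemma, $z\notin A^\perp$ with probability at least $1/2$. For such $z$, the subspace $\{S\in A:S\cdot z=0\}$ has dimension $d-1$, so Fact 2.1 gives $\rho(z)\ge\Delta$. Hence
$$\Delta/2\le\mathbb E[\rho(z)]\le2\delta.$$
In particular $\delta>0$. The union bound in part (a) is then strict, since with positive probability $x'=x$ and Bob errs on both pairs. So $\delta>\Delta/4$. ∎

## Appendix A. Tightness of the error threshold for the OR function

**Proposition A.1.** *For every $t>1/4$ and integer $d\ge1$, there are $n$, $f:\mathbb F_2^n\to\{+1,-1\}$ and $\epsilon\in[0,1]$ with $\dim_\epsilon(f)=d$ and $\mathcal D^{\to,U}_{t(1-\epsilon)}(f^+)=0$.*

*Proof.* Take $n>d$, and let $f(0)=1$ and $f(x)=-1$ for $x\neq 0$. Then $\hat f(S)=2^{1-n}$ for every $S\ne0$, so
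$$1-\epsilon_k=(2^n-2^k)\,4^{1-n}=4\cdot2^{-n}(1-2^{k-n}).$$
The $\epsilon_k$ are strictly increasing, so $\epsilon=\epsilon_d$ gives $\dim_\epsilon(f)=d$. With no communication, Bob can always output $-1$, which has error $2^{-n}$. This is at most $t(1-\epsilon)$ once $n$ is large enough that $4t(1-2^{d-n})\ge1$. ∎
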